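\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\bC{\mathbb C}\def\bE{\mathbb E}\def\bP{\mathbb P}
\def\e{\varepsilon}\def\cY{\mathcal Y}\def\cP{\mathcal P}
\def\dist{\operatorname{dist}}\def\vol{\operatorname{vol}}
\def\Tr{\operatorname{Tr}}\def\dBL{\mathrm d_{\rm BL}}

\title{Eigenvalue distributions of non-Hermitian matrix processes:\\
the uniform circular law and exceptional times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the empirical spectral distributions $\{L_N(t),t\in[0,T]\}$ of $N\times N$ matrices whose entries are i.i.d.\ continuous processes divided by $\sqrt N$, with no symmetry imposed. If the entry process has a square-integrable supremum, and one of its H\"older norms has a finite moment of some positive order, we prove that $L_N(t)$ converges to a circular law almost surely and uniformly in time. No density is assumed. This covers fractional Brownian motion with any Hurst parameter $H$ and, for $H>1/2$, solutions of equations driven by it with regular coefficients and square-integrable initial value. For centred complex Gaussian processes with i.i.d.\ real and imaginary parts, we prove that continuity alone suffices. In general it does not: we construct logarithmically H\"older entries such that the matrix is a Ginibre matrix at every fixed time, while at exceptional times its whole spectrum lies within $N^{-1/2}$ of the origin.
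\end{abstract}

\tableofcontents

\section{Introduction}

Eigenvalues of Hermitian matrix-valued processes have been studied since the work of Dyson \cite{Dyson}. For entries given by fractional Brownian motion (fBm), an equation for the eigenvalues was found in \cite{NP}. The high-dimensional limit was obtained in \cite{PPP}, and in \cite{JPP} for other Gaussian processes. Song, Yao and Yuan \cite{SYY} treated entries which solve a stochastic differential equation (SDE) driven by fBm, and showed that almost surely the semicircle law holds at all times simultaneously. They combine Wigner's theorem at fixed times with the Hoffman--Wielandt inequality, which turns continuity of the entries into equicontinuity of the spectral measures. See \cite{Survey} for a survey.

Without symmetry, the fixed-time part of this argument is still available. It is the circular law, proved under a second moment assumption by Tao and Vu \cite{TV10} after work of Girko \cite{Girko}, Bai \cite{Bai} and others; see \cite{BC} for its history and \cite{HS} for recent extensions. The equicontinuity is lost, because the spectral measure of a large non-normal matrix can change completely under a tiny perturbation (see e.g.\ \cite{Sniady}). For Brownian dynamics, an SDE for the eigenvalues \cite{BD} and the multi-time fluctuations of linear statistics \cite{BCH} are known. For general entries we know of no result which decides whether the circular law has exceptional times, in the sense of \cite{BHPS}.

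To state the problem, let $X=(X_t)_{t\in[0,T]}$ be a real or complex continuous process, let $\{X_{ij}\}_{i,j\ge1}$ be independent copies of $X$, and set
\begin{equation}\label{model}
A^N(t)=\frac1{\sqrt N}\big(X_{ij}(t)\big)_{1\le i,j\le N},\qquad
L_N(t)=\frac1N\sum_{i=1}^N\delta_{\lambda_i(A^N(t))}.
\end{equation}
The guiding example is the equation considered in \cite{SYY},
\begin{equation}\label{SDE}
dX_t=\sigma(X_t)\circ dB^H_t+b(X_t)\,dt,
\end{equation}
where $B^H$ is an fBm with $H>1/2$, independent of $X_0$. Write $d_t^2=\bE|X_t-\bE X_t|^2$, and let $\mu_d$ be the uniform distribution on $\{|z|\le d\}$, with $\mu_0=\delta_0$. We say that the \emph{uniform circular law} holds if
\begin{equation}\label{UCL}
\lim_{N\to\infty}\ \sup_{t\in[0,T]}\dBL\big(L_N(t),\mu_{d_t}\big)=0\quad\text{almost surely},
\end{equation}
where $\dBL$ is the bounded Lipschitz distance. Our purpose is to find out when it holds. The results are distributed over the sections as follows.

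Section \ref{sec:sv} contains a new estimate for the least singular value $s_N$. The usual estimates \cite{RV,TV08} concern $s_N(A-z)$ at one point $z$, and they do not survive a union bound over time. Indeed, resolving a $\beta$-H\"older path to accuracy $\e$ takes about $\e^{-1/\beta}$ times, while even for complex Gaussian entries $\bP(s_N(A-z)\le\e)$ decays only like $\e^2$. Theorem \ref{thm:sv} shows that, for any non-degenerate entry law of finite variance, a given disc contains \emph{some} point with $s_N(A-z)>N^{-3}$, except with probability smaller than every power of $N$. The exponent $3$ does not depend on that power. The closest earlier results that we know are the asymptotic independence of small singular values at distinct points in \cite{CES} and the two-point estimates in \cite{Han}, both under stronger moment assumptions.

In Section \ref{sec:holder} we prove \eqref{UCL} whenever $\bE\sup_t|X_t|^2<\infty$ and some H\"older norm of $X$ has a finite moment of positive order (Theorem \ref{thm:holder}). This applies to fBm with any $H\in(0,1)$, and to \eqref{SDE} under the conditions of \cite{SYY} on $\sigma$ and $b$ when $\bE|X_0|^2<\infty$. No ellipticity is needed. For a process constant in time, the statement is exactly the theorem of Tao and Vu.

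In Section \ref{sec:gauss} we prove \eqref{UCL} for \emph{every} continuous centred complex Gaussian process with i.i.d.\ real and imaginary parts (Theorem \ref{thm:gauss}). The proof rests on a stability property of the complex Ginibre matrix (Theorem \ref{thm:stable}): with exponentially high probability, the circular law withstands all changes of the unnormalised entries whose squared moduli have a sufficiently small constant sum, even changes chosen after the matrix has been seen. We obtain it from volume estimates for complex algebraic varieties.

Section \ref{sec:exc} shows that exceptional times can occur. Suppose each $X_t$ is a standard complex Gaussian variable, and the paths have modulus of continuity $(\log(e/h))^{-\alpha}$ with a square-integrable constant. Then \eqref{UCL} holds if $\alpha>1$. For each $\alpha\in(0,1/4)$ we construct such a process for which, almost surely and for all large $N$, the spectral radius of $A^N(t)$ drops below $N^{-1/2}$ at some time (Theorem \ref{thm:exc}). The transition in this class therefore takes place on the logarithmic scale. We do not determine the critical exponent.

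The known results that we use are stated in Appendix \ref{app:A}, and a deterministic criterion for convergence to the circular law is proved in Appendix \ref{app:B}.

\section{Small singular values at several points}\label{sec:sv}

We first fix notation. For an $N\times N$ matrix $A$, we write $s_1(A)\ge\dots\ge s_N(A)$ for its singular values, $L(A)$ for its empirical spectral distribution, and $\|A\|$, $\|A\|_F$ for its operator and Frobenius norms. The Euclidean norm of a vector is $|\cdot|$, and $\mathbf 1=(1,\dots,1)^\top$. Discs are closed and have positive radius. A disc is \emph{rational} if its centre and radius are. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-\gamma})$ for every $\gamma$. Constants $c,C>0$ do not depend on $N$, which is always taken large.

For $a\in(0,1)$, let $\cP(a)$ be the set of laws of complex random variables $X$ with
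\[
\bE|X|^2\le 1/a,\qquad \bP(|X-X'|\ge a)\ge a,
\]
where $X'$ is an independent copy of $X$. In this section $A=N^{-1/2}(X_{ij})$, where the $X_{ij}$ are i.i.d.\ with law in $\cP(a)$. All estimates are uniform over $\cP(a)$.

\subsection{The least singular value}

\begin{theorem}\label{thm:sv}
Let $a\in(0,1)$, $\gamma>0$, and let $D$ be a disc. There are sets $Z_N\subset D$ of at most $N$ points and an integer $N_0$, depending only on $(a,\gamma,D)$, such that for $N\ge N_0$,
\[
\bP\big(s_N(A-z)\le N^{-3}\text{ for all }z\in Z_N\big)\le N^{-\gamma}.
\]
\end{theorem}

As in \cite{RV}, we shall test one row against a vector annihilated by the other rows. There is one such vector for each $z$. The main task is to show that $\ell$ of them are linearly independent, even after deleting many coordinates, with a loss whose exponent does not grow with $\ell$.

Fix an integer $\ell\ge1$ and $\tau\in(0,1)$. For $S\subset\{1,\dots,N\}$ put
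\[
K=N^\tau,\qquad n=\lfloor N/\log^2N\rfloor,\qquad
\cY_S=\operatorname{span}\{\mathbf 1,\ e_s:s\in S\}.
\]
The first lemma uses the decoupling technique of \cite{CTV}.

\begin{lemma}\label{lem:krylov}
Let $A_0=N^{-1/2}(Y_{ij})$, where the $Y_{ij}$ are i.i.d.\ and $\bP(|Y-Y'|\ge a)\ge a/2$. With probability at least $1-e^{-cN}$, either $\|A_0\|>K$, or
\begin{equation}\label{krylov}
\Big|\sum_{p=0}^\ell A_0^py_p\Big|\ge K^{-(\ell+1)^2}\max_p|y_p|
\end{equation}
for all $S$ with $|S|\le4n$ and all $y_0,\dots,y_\ell\in\cY_S$.
\end{lemma}

\begin{proof}
Normalise $\max_p|y_p|=1$. The set of all admissible tuples has a net of mesh $K^{-(\ell+1)^2-\ell}/(\ell+1)$ with at most $N^{Cn}=e^{o(N)}$ elements. It therefore suffices to show, for a fixed tuple, that
\begin{equation}\label{fixed}
\bP\Big(\|A_0\|\le K,\ \Big|\sum_pA_0^py_p\Big|\le2K^{-(\ell+1)^2}\Big)\le e^{-cN}.
\end{equation}
Choose $p$ maximising $K^{(\ell+1)p}|y_p|$. Then $|y_p|\ge K^{-\ell(\ell+1)}$, and $|y_q|\le K^{-\ell-1}|y_p|$ for $q>p$. Hence the event in \eqref{fixed} is contained in
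\[
\mathcal E=\{|f(A_0)|\le(\ell+1)|y_p|/K\},\qquad f(A_0)=\sum_{q\le p}A_0^qy_q .
\]
If $p=0$, this event is empty. Suppose $p\ge1$.

Partition $\{1,\dots,N\}$ into sets $I_0,\dots,I_p$ of size at least $N/(2\ell+2)$, labelled so that the restriction of $y_p$ to $I_0$ has norm at least $|y_p|/\sqrt{\ell+1}$. For $1\le k\le p$, resample the entries in $I_k\times I_{k-1}$, and let $\Delta_k$ be the resulting change of $A_0$. For $\omega\in\{0,1\}^p$ put $A_\omega=A_0+\sum_k\omega_k\Delta_k$. One application of the Cauchy--Schwarz inequality for each block gives
\[
\bP(\mathcal E)^{2^p}\le\bP\big(|f(A_\omega)|\le(\ell+1)|y_p|/K\text{ for all }\omega\big).
\]
The polynomial $f$ has degree $p$, and $\Delta_k\Delta_j=0$ unless $k=j+1$. Thus
\[
\sum_\omega(-1)^{p-\sum_k\omega_k}f(A_\omega)=\Delta_p\cdots\Delta_1y_p ,
\]
and so
\begin{equation}\label{dec}
\bP(\mathcal E)^{2^p}\le\bP\big(|\Delta_p\cdots\Delta_1y_p|\le C|y_p|/K\big).
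\end{equation}

Let $\bar Y_j$ be independent copies of the symmetric variable $Y-Y'$, and let $x$ be a fixed vector. The variable $\sum_j|x_j|^2 1_{\{|\bar Y_j|\ge a\}}$ is at most $|x|^2$ and has mean at least $a|x|^2/2$. It is therefore at least $a|x|^2/4$ with probability at least $a/4$. The Paley--Zygmund inequality, applied to the signs of the $\bar Y_j$, then gives $\bP(|\sum_jx_j\bar Y_j|\ge c|x|)\ge c$. Since the rows of $\Delta_k$ are independent,
\[
\bP(|\Delta_kx|<c|x|)\le e^{-cN}\quad\text{for each $x$ supported in }I_{k-1}.
\]
Apply this successively to the independent matrices $\Delta_1,\dots,\Delta_p$. As $K\to\infty$, the right side of \eqref{dec} is at most $\ell e^{-cN}$. This proves \eqref{fixed}.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:indep}
Suppose $K\ge2$, $\|A_0\|\le K$, and \eqref{krylov} holds for all $y_0,\dots,y_\ell$ in a subspace $\cY$. Let $z_1,\dots,z_\ell$ satisfy $|z_j|\le K$ and $|z_i-z_j|\ge1/K$ for $i\ne j$. If $v_j$ are unit vectors with $(A_0-z_j)v_j\in\cY$, then for all $\theta\in\bC^\ell$,
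\[
\dist\Big(\sum_j\theta_jv_j,\cY\Big)\ge K^{-C_\ell}\max_j|\theta_j|,
\]
where $C_\ell$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Write $\lesssim$ for an inequality up to a power of $K$ whose exponent depends only on $\ell$. Let $w=\sum_j\theta_jv_j=y+r$ with $y\in\cY$. Put
\[
y_j=\theta_j(A_0-z_j)v_j\in\cY,\qquad Q(x)=\prod_j(x-z_j),\qquad Q_j(x)=\frac{Q(x)}{x-z_j}.
\]
Then $Q(A_0)r=\sum_jQ_j(A_0)y_j-Q(A_0)y$. By \eqref{krylov}, all coefficients of the $\cY$-valued polynomial $\sum_jQ_j(x)y_j-Q(x)y$ have norm $\lesssim|r|$. Its coefficient of degree $\ell$ is $-y$, and its value at $z_j$ is $Q_j(z_j)y_j$. Hence $|y|$, $|y_j|$ and $|w|$ are all $\lesssim|r|$. Finally, for each $k$,
\[
Q_k(A_0)w-\theta_kQ_k(z_k)v_k=\sum_jR_{kj}(A_0)y_j,\qquad
R_{kj}(x)=\frac{Q_k(x)-Q_k(z_j)}{x-z_j}.
\]
This gives $|\theta_k|\lesssim|r|$.
\end{proof}

We also need a small ball estimate of the type introduced by Hal\'asz \cite{Halasz}.

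\begin{lemma}\label{lem:ball}
Let $V$ be an $N\times\ell$ matrix whose least singular value remains at least $N^{-1/3}$ after the deletion of any $n$ or fewer rows. If $x\in\b C^N$ has i.i.d.\ coordinates with law in $\cP(a)$, then
\[
\sup_{y\in\bC^\ell}\bP\big(|V^\top x-y|\le1/N\big)\le Cn^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
Let $h=2\lfloor n/(2\ell)\rfloor$. Select $h$ disjoint sets $B$ of $\ell$ rows, each time maximising $|\det V_B|$ among the rows not yet used. By Cramer's rule, every unused row is a combination of the rows of $V_B$ with coefficients of modulus at most one. Therefore $s_\ell(V_B)\ge N^{-1/3}/\sqrt{N\ell}\ge1/N$.

Put $\varphi(w)=\bE e^{\mathrm i\operatorname{Re}(wX)}$, and let $\theta$ be the Gaussian vector in $\bC^\ell$ with $\bE e^{\mathrm i\operatorname{Re}(\theta^\top w)}=e^{-N^2|w|^2}$. By H\"older's inequality,
\[
\bE e^{-N^2|V^\top x-y|^2}\le\bE\prod_{s=1}^N|\varphi((V\theta)_s)|
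\le\max_B\bE\prod_{s\in B}|\varphi((V\theta)_s)|^h .
\]
Now $|\varphi|^h$ is the characteristic function of a sum of $h/2$ independent copies of $X-X'$. If $W$ consists of $\ell$ independent such sums, the last expectation equals
\[
\bE e^{-N^2|V_B^\top W|^2}\le\big(\bE e^{-|W_1|^2}\big)^\ell .
\]
Either the real or the imaginary part of $X-X'$ has modulus at least $a/2$ with probability at least $a/2$, and it is symmetric. Lemma \ref{A:prob}(iii) then gives $\bE e^{-|W_1|^2}\le Ch^{-1/2}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sv}]
Take $\ell>2\gamma+2$. Then take $\tau$ so small that $K^{C_\ell}$ and $K^{(\ell+1)^2+2}$ are at most $N^{1/4}$. Let $Z_N$ consist of $k=\lceil\ell N/n\rceil=O(\log^2N)$ equally spaced points on a diameter of $D$. They are $1/K$-separated and have modulus at most $K$.

\emph{Truncation.} Call $X_{ij}$ large if $|X_{ij}|>N^{(1+\tau)/2}$. Let $A_0$ be obtained from $A$ by setting the large entries to zero and then subtracting the mean. Let $S_0$ be the set of row and column indices of large entries. The ranges of $A-A_0$ and $(A-A_0)^*$ lie in $\cY_{S_0}$.

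The expected number of large entries is at most $N^{1-\tau}/a$, so $|S_0|\le2n$ with overwhelming probability. Lemma \ref{A:prob}(i) gives $\bP(\|A_0\|>K)\le2N\exp(-cN^{\tau/2})$. Lemma \ref{lem:krylov} applies to both $A_0$ and $A_0^*$. Thus, on an event $\Omega$ of overwhelming probability, $|S_0|\le2n$, $\|A_0\|\le K$, and \eqref{krylov} holds for both matrices.

\emph{Choice of a row.} Work on $\Omega$, and suppose that $s_N(A-z)\le N^{-3}$ for all $z\in Z_N$. For each $z$, choose a unit vector $u$ with $|(A-z)^*u|\le N^{-3}$. Given $S$ with $|S|\le n$, write $u=y+r$ with $y\in\cY_{S\cup S_0}$. For some $y_0$ in the same space,
\[
(A-z)^*u=A_0^*y+y_0+(A_0-z)^*r .
\]
By \eqref{krylov}, $|y|\le K^{(\ell+1)^2}(N^{-3}+2K|r|)$. Since $|u|=1$, this forces $|r|\ge N^{-1/4}$. Taking for $S$ the $n$ largest coordinates of $u$, we see that $|u_i|\ge N^{-3/4}$ for at least $n$ indices $i$. Because $kn\ge\ell N$, one index $i$ has this property for $\ell$ distinct points $z_1,\dots,z_\ell\in Z_N$.

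For every $i$ and $z$, fix a unit vector $v(i,z)$ with $(A-z)v(i,z)\in\bC e_i$, chosen as a measurable function of the rows other than the $i$th. For the index and points just found, put $v_j=v(i,z_j)$ and write $(A-z_j)v_j=\zeta_je_i$. Pairing with the vector $u$ that belongs to $z_j$ gives $|\zeta_j|\le N^{-9/4}$. Hence $V=(v_1,\dots,v_\ell)$ and $x=(X_{is})_{s\le N}$ satisfy
\begin{equation}\label{small}
\big|V^\top x-\sqrt N\,(z_jv_j(i))_{j\le\ell}\big|\le1/N .
\end{equation}
Moreover, Lemma \ref{lem:indep} applies with $\cY=\cY_{S\cup S_0\cup\{i\}}$ for every $S$ with $|S|\le n$. It shows that $V$ satisfies the hypothesis of Lemma \ref{lem:ball}.

\emph{Conclusion.} For fixed $(i,z_1,\dots,z_\ell)$, the matrix $V$ is independent of $x$. The probability that $V$ satisfies this hypothesis and \eqref{small} holds is thus at most $Cn^{-\ell/2}$. The probability in the theorem is therefore at most
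\[
\bP(\Omega^c)+CNk^\ell n^{-\ell/2}\le N^{-\gamma}.\qedhere
\]
\end{proof}

\subsection{The remaining small singular values}

The following bound is essentially that of \cite{TV10}. We include the proof because we need it uniformly over $\cP(a)$.

\begin{lemma}\label{lem:inter}
There is $c=c(a)>0$ such that, with overwhelming probability uniformly in $z\in\bC$,
\[
s_{N-j}(A-z)\ge cj/N\qquad\text{for all }\sqrt N\le j<N .
\]
\end{lemma}

\begin{proof}
Let $P$ be a fixed orthogonal projection of rank $m$, and let $y\in\bC^N$. Let $x$ have i.i.d.\ coordinates with law in $\cP(a)$, and let $\bar x$ be the difference of two independent copies of $x$. Then
\[
\bP(|P(x+y)|\le c\sqrt m)^2\le\bP(|P\bar x|\le2c\sqrt m).
\]
Choose $a'=a'(a)$ with $\bP(a\le|\bar x_s|\le a')\ge a/2$, and let $S$ be the set of coordinates in this range. By Chernoff's bound, $\sum_{s\in S}P_{ss}\ge am/4$ except with probability $e^{-cm}$. Condition on everything but the signs of the coordinates in $S$. Then $|P\bar x|$ is a convex $a'$-Lipschitz function of those signs, with second moment at least $a^3m/4$. By Lemma \ref{A:prob}(ii), for small $c$,
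\[
\bP(|P(x+y)|\le c\sqrt m)\le Ce^{-cm}.
\]

Take $m=\lceil j/2\rceil$, and let $A'$ consist of the first $N-m$ rows of $A-z$. With overwhelming probability, each row of $A'$ is at distance at least $c\sqrt{m/N}$ from the span of the others. Lemma \ref{A:det}(iii) and interlacing now give
\[
m\,s_{N-j}(A-z)^{-2}\le\sum_{k\le N-m}s_k(A')^{-2}\le\frac{N^2}{c^2m}.
\]
A union bound over $j$ completes the proof.
\end{proof}

\section{High-dimensional limit for H\"older continuous entries}\label{sec:holder}

We return to the model \eqref{model}. Let $\nu(A)=N^{-1}\sum_i\delta_{s_i(A)}$, and put
\[
U_d(z)=\int\log|z-w|\,\mu_d(dw).
\]
The measures $\nu_{d,z}$ below are defined in Lemma \ref{A:rmt}(i).

\subsection{Limit of the singular value distributions}

For singular values, the equicontinuity argument of \cite{SYY} remains valid.

\begin{lemma}\label{lem:herm}
Suppose $X$ is continuous and $\bE\sup_t|X_t|^2<\infty$. Almost surely, for all sequences $N_k\to\infty$, $t_k\to t$ and $z_k\to z$, the matrices $A_k=A^{N_k}(t_k)$ satisfy:
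\begin{itemize}
\item[(a)] $\sup_kN_k^{-1}\|A_k\|_F^2<\infty$;
\item[(b)] if $d_t=0$, then $L(A_k)\to\delta_0$;
\item[(c)] if $d_t>0$, then $\nu(A_k-z_k)\to\nu_{d_t,z}$.
\end{itemize}
\end{lemma}

\begin{proof}
By dominated convergence, $d_t$ is continuous and $\bE\sup_{|t-s|\le h}|X_t-X_s|^2\to0$ as $h\to0$. The strong law of large numbers gives (a), and also
\begin{equation}\label{equi}
\lim_{h\to0}\limsup_{N\to\infty}\sup_{|t-s|\le h}N^{-1}\|A^N(t)-A^N(s)\|_F^2=0\quad\text{a.s.}
\end{equation}
By Lemma \ref{A:rmt}(i), almost surely $\nu(A^N(s)-w)\to\nu_{d_s,w}$ for all rational $s$ and $w$ with $d_s>0$. Lemma \ref{A:det}(ii), applied to matrices $dA-z$, shows that $\nu_{d,z}$ is continuous in $(d,z)$. The same inequality and \eqref{equi} then give (c).

For rational $s$, split $A^N(s)$ into its mean, which has rank at most one, and its centred part. This gives $\limsup_NN^{-1}\sum_is_i(A^N(s))\le d_s$ almost surely. By \eqref{equi} and Lemma \ref{A:det}(i)--(ii), $\limsup_k\int|\lambda|\,L(A_k)(d\lambda)\le d_t$, which proves (b).
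\end{proof}

\subsection{Limit of the eigenvalue distributions}

Write $\|X\|_\beta=\sup_{0\le s<t\le T}|X_t-X_s|/|t-s|^\beta$.

\begin{theorem}\label{thm:holder}
Let $X$ be a real or complex process such that
\[
\bE\sup_{t\in[0,T]}|X_t|^2<\infty,\qquad \bE\|X\|_\beta^q<\infty
\]
for some $\beta,q>0$. Then the uniform circular law \eqref{UCL} holds.
\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, almost surely $\max_{i,j\le N}\|X_{ij}\|_\beta\le N^{4/q}$ for all large $N$. Put $\gamma_0=(5+4/q)/\beta$, and let $\mathcal T_N\subset[0,T]$ be a grid of mesh $N^{-\gamma_0}$. For large $N$, each $t$ then has a neighbour $s\in\mathcal T_N$ with
\begin{equation}\label{grid}
\|A^N(t)-A^N(s)\|\le N^{-4}.
\end{equation}
Apply Theorem \ref{thm:sv} with $\gamma=\gamma_0+2$, and Lemma \ref{lem:inter} at each point of $Z_N$. Almost surely, the following holds for every rational $a$, every rational disc $D$ and all large $N$: whenever $s\in\mathcal T_N$ and the law of $X_s$ is in $\cP(a)$, some $z\in D$ satisfies
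\begin{equation}\label{goodz}
s_N(A^N(s)-z)\ge N^{-3},\qquad s_{N-j}(A^N(s)-z)\ge cj/N\quad(\sqrt N\le j<N).
\end{equation}
Fix a realisation with these properties and those of Lemma \ref{lem:herm}.

Since $[0,T]$ is compact and $d_t$ is continuous, it is enough to prove $L(A_k)\to\mu_{d_t}$ when $A_k=A^{N_k}(t_k)$, $N_k\to\infty$ and $t_k\to t$. The case $d_t=0$ is Lemma \ref{lem:herm}(b). Suppose $d=d_t>0$. We check the conditions of Lemma \ref{B} for
\[
u_k(z)=N_k^{-1}\log|\det(A_k-z)|=\int\log x\ \nu(A_k-z)(dx).
\]
By Lemma \ref{lem:herm}(a), the logarithm is uniformly integrable at infinity, and the $u_k$ are locally uniformly bounded above. Part (c) of that lemma gives $\limsup_ku_k(z)\le U_d(z)$ for every $z$. Condition (I) follows from Fatou's lemma.

Choose a rational $a\le1/\bE\sup_s|X_s|^2$ with $\bP(|X_t-X_t'|>a)>a$. By continuity of the paths, the law of $X_s$ belongs to $\cP(a)$ for all $s$ near $t$. Let $D$ be a rational disc. By \eqref{grid}, for large $k$ there is $z_k\in D$ such that $A_k-z_k$ satisfies \eqref{goodz} with both bounds halved. For any small $\delta>0$, the smallest $\delta N_k$ singular values contribute at most
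\[
CN_k^{-1/2}\log N_k+C\delta\log(1/\delta)
\]
to the integral of the negative part of $\log x$, and all the others are at least $c\delta/3$. So the logarithm is uniformly integrable for the measures $\nu(A_k-z_k)$. Along any subsequence with $z_k\to z$, Lemma \ref{lem:herm}(c) gives $u_k(z_k)\to U_d(z)$. This proves condition (II), and the theorem follows.
\end{proof}

\begin{corollary}
The uniform circular law holds in each of the following cases.
\begin{itemize}
\item[(i)] $X=B^H$ with $H\in(0,1)$. The limiting disc has radius $t^H$.
\item[(ii)] $X$ solves \eqref{SDE} with $H\in(1/2,1)$ and $\bE|X_0|^2<\infty$, where $\sigma'$ and $b'$ are bounded and H\"older continuous of some order greater than $1/H-1$.
\end{itemize}
\end{corollary}

\begin{proof}
For $\beta<H$, the norm $\|B^H\|_\beta$ has Gaussian tails, which gives (i). In case (ii), take $\beta\in(1/2,H)$ close to $H$. Theorems 2.1 and 2.2 of \cite{SYY} give
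\[
\|X\|_\beta\le C(1+|X_0|)\exp\big(C\|B^H\|_\beta^{1/\beta}\big).
\]
The right side is square-integrable, since $1/\beta<2$ and $X_0$ is independent of $B^H$.
\end{proof}

\begin{remark}
We have not used the circular law at fixed times. For $X$ constant in time, the argument is a proof of the almost sure circular law of \cite{TV10} which does not rely on inverse Littlewood--Offord theorems.
\end{remark}

\section{High-dimensional limit for complex Gaussian entries}\label{sec:gauss}

A standard complex Gaussian vector in $\bC^m$ has density $\pi^{-m}e^{-|z|^2}$. In the rest of the paper, $G$ is an unnormalised $N\times N$ matrix of independent standard complex Gaussian entries. We identify matrices with vectors in $\bC^{N^2}$, and write
\[
u_M(z)=\frac1N\log\big|\det(M/\sqrt N-z)\big|,\qquad
U(z)=U_1(z)=\begin{cases}(|z|^2-1)/2,&|z|\le1,\\ \log|z|,&|z|>1.\end{cases}
\]

\subsection{Stability of the circular law}

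\begin{theorem}\label{thm:stable}
For each $\e>0$ there are $r,c>0$ such that, for all large $N$,
\[
\bP\Big(\exists M:\ \|M-G\|_F\le r,\ \ \dBL\big(L(M/\sqrt N),\mu_1\big)\ge\e\Big)\le e^{-cN}.
\]
\end{theorem}

For the application it is essential that $r$ does not tend to zero with $N$. Estimating the distance to an ill-posed problem through volumes of complex varieties is an idea of Demmel \cite{Demmel}. Our exceptional set is not a variety, so we work with the graph of a polynomial map instead.

\begin{lemma}\label{lem:graph}
Let $F:\bC^m\to\bC^{m'}$ be a polynomial map with complex Jacobian matrix $F'$, let $v>0$, and put
\[
\Psi=\det(I+vF'F'^*)\,e^{-|F|^2}.
\]
If $Z$ is standard complex Gaussian in $\bC^m$, then for all $x,y\in\bC^m$,
\[
\bE\Psi(x+\sqrt vZ)\ge\exp\big(-|x-y|^2/v-|F(y)|^2\big).
\]
\end{lemma}

\begin{proof}
The graph $\Gamma=\{(w,\sqrt vF(w))\}$ has volume element $\det(I+vF'F'^*)\,dw$. It contains a point at squared distance $\varrho_0=|x-y|^2+v|F(y)|^2$ from $(x,0)$. By Lemma \ref{A:vol}(ii),
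\begin{align*}
\bE\Psi(x+\sqrt vZ)&=(\pi v)^{-m}\int_\Gamma e^{-|p-(x,0)|^2/v}\vol(dp)\\
&\ge(\pi v)^{-m}\int_{\varrho_0}^\infty\frac{e^{-\varrho/v}}v\,
\frac{\pi^m(\varrho-\varrho_0)^m}{m!}\,d\varrho=e^{-\varrho_0/v}.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:lower}
For each disc $D$ and each $\kappa>0$ there is $r\in(0,1]$ such that, for all large $N$,
\[
\bP\Big(\exists M:\ \|M-G\|_F\le r,\ \ \sup_D(u_M-U)\le-\kappa\Big)\le e^{-N}.
\]
\end{proposition}

\begin{proof}
Let $z_*$ be the centre of $D$. Reducing its radius $\varrho$, we may assume $|U-U(z_*)|\le\kappa/4$ on $D$. Take $N+1$ equally spaced points $z_0,\dots,z_N$ on $\partial D$, and define
\[
F_k(M)=e^{-N(U(z_*)-\kappa/2)}\det(M/\sqrt N-z_k),\qquad0\le k\le N.
\]
A matrix $M$ as in the statement has $|F(M)|^2\le(N+1)e^{-\kappa N/2}\le1$. Put $v=r^2/N$ and $\tilde G=\sqrt{1+v}\,G$. By Lemma \ref{lem:graph} and Markov's inequality, the probability to be estimated is at most
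\begin{equation}\label{minor}
e^{N+1}\,\bE\Psi(\tilde G)=e^{N+1}\sum_{S\subset\{0,\dots,N\}}v^{|S|}\,
\bE\big[J_Se^{-|F|^2}\big](\tilde G).
\end{equation}
Here $F_S=(F_k)_{k\in S}$, $J_S=\det(F_S'F_S'^*)$ and $J_\emptyset=1$. We give two bounds for the term with $|S|=j$.

\emph{A bound by the degree.} For almost every $w\in\bC^j$, the fibre $\{F_S=w\}$ is empty or smooth of codimension $j$, with degree at most $N^j$. By Lemma \ref{A:vol}(i), the integral of $\exp(-\|M\|_F^2/(1+v))$ over it is at most $N^j(\pi(1+v))^{N^2-j}$. The coarea formula gives
\begin{equation}\label{deg}
v^j\,\bE\big[J_Se^{-|F|^2}\big](\tilde G)\le
\frac{v^jN^j}{(\pi(1+v))^j}\int_{\bC^j}e^{-|w|^2}dw\le r^{2j}.
\end{equation}

\emph{A bound by large deviations.} The determinant is a polynomial of degree $N$ in $z$, so its mean square over the points $z_k$ equals its mean square over $\partial D$. Let $\bar u_M$ be the mean of $u_M$ over $\partial D$. Jensen's inequality gives
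\[
|F(M)|^2\ge e^{2N(\bar u_M-U(z_*)+\kappa/2)},\qquad
\bar u_M=\int\log\max(|\lambda-z_*|,\varrho)\,L(M/\sqrt N)(d\lambda).
\]
The integrand is continuous and bounded below. Its integral against $\mu_1$ is at least $U(z_*)$, because $U$ is subharmonic. Also $|\bar u_{\tilde G}-\bar u_G|\le C/N$. By Lemma \ref{A:rmt}(ii), therefore, $|F(\tilde G)|^2\ge e^{\kappa N/2}$ except with probability $e^{-cN^2}$. Consequently $\bE e^{-2|F(\tilde G)|^2}\le e^{-2c_0N^2}$, with $c_0>0$ independent of $r$.

The derivatives of the determinant are minors. Hadamard's inequality and the inequality of arithmetic and geometric means give
\[
J_S(M)\le\prod_{k\in S}|F_k'(M)|^2\le C^{Nj}\big(1+\|M\|_F^2/N^2\big)^{Nj}.
\]
Since $\bE\|G\|_F^{2p}\le(N^2+p)^p$ and $j\le N+1$, we get $\bE J_S(\tilde G)^2\le e^{2C_0Nj}$, with $C_0$ independent of $r$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ld}
\bE\big[J_Se^{-|F|^2}\big](\tilde G)\le e^{C_0Nj-c_0N^2}.
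\end{equation}

Let $\delta=c_0/(2C_0)$. Use \eqref{ld} for $j\le\delta N$ and \eqref{deg} for $j>\delta N$. Then \eqref{minor} is at most
\[
(2e)^{N+1}\big(e^{-c_0N^2/2}+r^{2\delta N}\big),
\]
which is at most $e^{-N}$ when $r$ is a small enough constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
There are $\kappa>0$ and finitely many discs $D$ with the following property. For large $N$, we have $\dBL(L(M/\sqrt N),\mu_1)<\e$ whenever
\begin{equation}\label{three}
\|M\|_F\le2N,\qquad \frac1{|D|}\int_D(u_M-U)\le\kappa,\qquad\sup_D(u_M-U)>-\kappa
\end{equation}
for each of these discs, where $|D|$ is the area. Otherwise, taking the first $k$ rational discs and $\kappa=1/k$ would produce a sequence contradicting Lemma \ref{B}.

We verify \eqref{three} for all $M$ with $\|M-G\|_F\le r\le1$. The first condition fails with probability at most $e^{-cN^2}$. For small $r$, the third is covered by Proposition \ref{prop:lower}. It remains to treat the second.

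For a holomorphic polynomial $f$ and $v>0$, we have $f(y)=\bE f(y+\sqrt vZ)$. Shifting the Gaussian measure and applying the Cauchy--Schwarz inequality gives
\[
|f(y)|^2\le e^{|y-x|^2/v}\,\bE|f(x+\sqrt vZ)|^2 .
\]
Expanding the determinant, and using $N!\le e\sqrt N(N/e)^N$ when $|z|\le1$, we also have
\[
\bE\Big|\det\Big(\sqrt{\tfrac{1+v}N}\,G-z\Big)\Big|^2
=\sum_{j=0}^N\frac{N!}{j!}\Big(\frac{1+v}N\Big)^{N-j}|z|^{2j}\le3N(1+v)^Ne^{2NU(z)} .
\]
Take $v=N^{-1/2}$. These two bounds and Jensen's inequality on $D$ yield
\[
\bE\sup_{\|M-G\|_F\le1}\exp\Big(\frac{2N}{|D|}\int_D(u_M-U)\Big)\le3Ne^{2\sqrt N}.
\]
By Markov's inequality, the second condition fails with probability at most $e^{-\kappa N}$.
\end{proof}

\subsection{Limit of the eigenvalue distributions}

\begin{theorem}\label{thm:gauss}
Let $X=(X^{(1)}+\mathrm iX^{(2)})/\sqrt2$, where $X^{(1)}$ and $X^{(2)}$ are independent copies of a centred real Gaussian process with continuous paths on $[0,T]$. Then the uniform circular law \eqref{UCL} holds.
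\end{theorem}

\begin{proof}
By Fernique's theorem, $\bE\sup_t|X_t|^2<\infty$. In view of Lemma \ref{lem:herm}(b), it suffices to prove uniform convergence on $I=\{t:d_t\ge\delta\}$ for each $\delta>0$. Dividing by $d_t$, we may assume $d_t=1$ on this compact set. Then each $G_t=\sqrt NA^N(t)$ has the law of $G$. Put $\rho(s,t)^2=\bE|X^{(1)}_t-X^{(1)}_s|^2$.

Fix $\e>0$, small enough that the closed set
\[
\mathcal B=\{M:\dBL(L(M/\sqrt N),\mu_1)\ge\e\}
\]
contains $0$. Let $\Phi(M)$ be the Frobenius distance from $M$ to $\mathcal B$. By Theorem \ref{thm:stable},
\begin{equation}\label{far}
\bP(\Phi(G_t)\le r)\le e^{-cN}\qquad\text{for each }t\in I .
\end{equation}

We bound the increments of $\Phi(G_t)$ by the rotation argument of Maurey and Pisier \cite{Pisier}. Let $\cos\phi$, with $\phi\in[0,\pi]$, be the correlation of $X^{(1)}_s$ and $X^{(1)}_t$. Then $\phi\le\pi\rho(s,t)/2$. The pair $(G_s,G_t)$ has the law of $(G(0),G(\phi))$, where $G(\theta)=G\cos\theta+G'\sin\theta$ and $G'$ is an independent copy of $G$. For each $\theta$, the derivative $\partial_\theta G(\theta)$ is a copy of $G$ independent of $G(\theta)$. Approximate $\Phi$ by smooth $1$-Lipschitz functions, integrate the derivative along the arc, and apply Jensen's inequality. This gives
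\[
\bE e^{\lambda(\Phi(G_t)-\Phi(G_s))}\le e^{\lambda^2\phi^2/4}\le e^{\lambda^2\rho(s,t)^2},
\qquad\lambda\in\mathbb R .
\]

By Lemma \ref{A:gp}(i), $I$ is covered by $e^{o(N)}$ balls $J$ of $\rho$-radius $N^{-1/2}$, and $\bE\sup_JX^{(1)}\to0$ uniformly over these balls. Apply Lemma \ref{A:gp}(ii) with $x$ a small multiple of $r\sqrt N$. For each ball,
\[
\bP\Big(\sup_{s,t\in J}|\Phi(G_t)-\Phi(G_s)|>r\Big)\le2e^{-cN}.
\]
Combine this with \eqref{far} at the centres of the balls. The probability that $G_t\in\mathcal B$ for some $t\in I$ is at most $e^{o(N)-cN}$, and the Borel--Cantelli lemma concludes the proof.
\end{proof}

\begin{remark}
The proof uses the complex structure. For real Gaussian entries, our results give \eqref{UCL} only under the H\"older assumption of Theorem \ref{thm:holder}.
\end{remark}

\section{Exceptional times}\label{sec:exc}

\subsection{Matrices with small spectral radius}

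Larger perturbations than those in Theorem \ref{thm:stable} can destroy the circular law. We deduce this from a theorem of Klartag.

\begin{lemma}\label{lem:nil}
Let $\delta\in(0,1/2)$. With overwhelming probability, the set of matrices $M$ with spectral radius less than one and
\[
\max_{i,j}|M_{ij}-G_{ij}|\le2N^{-1/2+\delta}
\]
has Lebesgue measure at least $\exp(-CN^2\log N)$.
\end{lemma}

\begin{proof}
The set $\mathcal N$ of nilpotent matrices is the common zero set of the $N$ non-leading coefficients of the characteristic polynomial. It contains $0$, has pure dimension $q=N^2-N$, and has degree at most $N!$. By Lemma \ref{A:vol}(iii), with overwhelming probability there is a matrix $R$, which we choose measurably, such that $G+R\in\mathcal N$ and $\|R\|_F\le2\sqrt N$.

We next spread $R$ over the entries. Let $R_0=R-(\Tr R/N)I$, and note that $\Tr R=-\Tr G$. If $Z$ is an independent standard complex Gaussian vector, then, given $R$, the quadratic form $Z^*R_0Z$ is centred with variance $\|R_0\|_F^2$. Its $L^p$ norm is thus at most $C_p\|R_0\|_F$, by hypercontractivity. Hence the uniform unit vector $w=Z/|Z|$ satisfies $|w^*Rw|\le N^{-1/2+\delta/2}$ with overwhelming probability. Let $Q$ be an independent Haar unitary matrix. By polarisation, all entries of $QRQ^*$ have modulus at most $N^{-1/2+\delta}$ with overwhelming probability. As $QGQ^*$ has the law of $G$, we conclude that, with overwhelming probability, some $V\in\mathcal N$ satisfies
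\[
\max_{i,j}|V_{ij}-G_{ij}|\le N^{-1/2+\delta},\qquad\|V\|_F\le3N .
\]

Let $\mathcal N_0=\mathcal N\cap B(V,1/N)$, put $\eta=N^{-3N}$, and let $\mathcal U$ be the $\eta$-neighbourhood of $\mathcal N_0$, all in the Frobenius norm. For $W\in\mathcal N_0$ and $|z|\ge1$,
\[
\|(z-W)^{-1}\|\le\sum_{p<N}\|W\|^p<1/\eta .
\]
So every matrix in $\mathcal U$ has spectral radius less than one, and it obeys the required entrywise bound. With $b_q=\pi^q/q!$, Fubini's theorem and Lemma \ref{A:vol}(i) give
\[
b_qN^{-2q}\cdot b_{N^2}\eta^{2N^2}\le\int_{\mathcal U}\vol\big(\mathcal N_0\cap B(M,\eta)\big)\,dM
\le|\mathcal U|\,N!\,b_q\eta^{2q}.
\]
Therefore $|\mathcal U|\ge b_{N^2}N^{-2q}\eta^{2N}/N!\ge\exp(-CN^2\log N)$.
\end{proof}

\subsection{Logarithmic moduli of continuity}

Take $T=1$ and put $w_\alpha(h)=(\log(e/h))^{-\alpha}$. Let $\mathcal G_\alpha$ be the class of processes $X$ such that each $X_t$ is a standard complex Gaussian variable and
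\[
|X_t-X_s|\le\xi\,w_\alpha(|t-s|)\quad\text{for all }s\ne t,
\]
for some random variable $\xi$ with $\bE\xi^2<\infty$. The process need not be jointly Gaussian.

\begin{theorem}\label{thm:exc}
\begin{itemize}
\item[(i)] If $\alpha>1$, the uniform circular law holds for every $X\in\mathcal G_\alpha$.
\item[(ii)] If $0<\alpha<1/4$, there is $X\in\mathcal G_\alpha$ such that, almost surely, for all large $N$,
\[
\min_{t\in[0,1]}\ \max_{1\le i\le N}|\lambda_i(A^N(t))|<N^{-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $\e>0$, and take $r,c$ from Theorem \ref{thm:stable}. Almost surely, for large $N$, the event in that theorem occurs for $\sqrt NA^N(s)$ at no point $s$ of a grid of mesh $h=e^{-cN/2}$. For $|t-s|\le h$, the strong law gives
\[
\sqrt N\,\|A^N(t)-A^N(s)\|_F\le\Big(\sum_{i,j\le N}\xi_{ij}^2\Big)^{1/2}w_\alpha(h)=O(N^{1-\alpha}).
\]
This is eventually smaller than $r$, which proves (i).

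(ii) Choose $\delta>0$ with $\delta<2\alpha$ and $2\alpha+2\delta<1/2$, and an integer $k\ge2/\delta$. Let $g\in\bC$ and $g'\in\bC^k$ be standard complex Gaussian, and let $\omega_1,\omega_2,\dots$ be uniform on the unit sphere of $\bC^k$, all independent. Let $\phi$ be the function which, on each interval $J_m=[1/(m+1),1/m]$, vanishes at the endpoints, equals $\phi_m=(\log(m+2))^{-\alpha}$ at the midpoint $t_m$, and is linear in between. Set $X_0=g$ and
\[
X_t=g\cos\phi(t)+(\omega_m^*g')\sin\phi(t),\qquad t\in J_m .
\]
The variable $\omega_m^*g'$ is standard complex Gaussian and independent of $g$. Hence each $X_t$ is standard complex Gaussian. We have $\phi_m\le Cw_\alpha(|J_m|)$, and $w_\alpha(h)/h$ is decreasing. It follows that
\[
|X_t-X_s|\le C(|g|+|g'|)\,w_\alpha(|t-s|)
\]
for $s,t$ in the same interval. Since $X=g$ at all endpoints, the bound extends to all $s,t$ after doubling $C$. Thus $X\in\mathcal G_\alpha$.

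Let $g_{ij},g_{ij}'$ be the variables belonging to $X_{ij}$. Since $\bP(|g'|\le N^{-\delta})\le N^{-2k\delta}\le N^{-4}$, with probability $1-O(N^{-2})$ we have
\[
|g_{ij}|\le\log N,\qquad N^{-\delta}\le|g_{ij}'|\le\log N\qquad(i,j\le N),
\]
and $G=(g_{ij})$ satisfies the conclusion of Lemma \ref{lem:nil}. Condition on such values. The variables $X_{ij}(t_m)$ are then independent over $i,j,m$. The variable $X_{ij}(t_m)-g_{ij}\cos\phi_m$ has density
\[
\frac{k-1}{\pi\varrho^2}\Big(1-\frac{|w|^2}{\varrho^2}\Big)^{k-2}
\quad\text{on }|w|\le\varrho,\qquad \varrho=|g_{ij}'|\sin\phi_m .
\]

Let $m_N=\lfloor\exp(N^2\log^2N)\rfloor$ and $m_N\le m<2m_N$. Then $\phi_m\sim(N\log N)^{-2\alpha}$. By the choice of $\delta$, uniformly in $i,j,m$,
\[
\varrho\to0,\qquad|g_{ij}|(1-\cos\phi_m)=o(\varrho),\qquad N^{-1/2+\delta}=o(\varrho).
\]
The density of the matrix $(X_{ij}(t_m))$ is therefore at least one on the set described in Lemma \ref{lem:nil}. The probability that none of these $m_N$ independent matrices falls in that set is at most
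\[
\exp\big(-m_Ne^{-CN^2\log N}\big)\le N^{-2}.
\]
If one of them does, the corresponding matrix $A^N(t_m)$ has spectral radius less than $N^{-1/2}$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

\begin{remark}
The process in (ii) satisfies the assumptions of Lemma \ref{lem:herm}. For every $z$, the singular value distribution of $A^N(t)-z$ thus has its usual limit even at the exceptional times.
\end{remark}

\begin{remark}
The range $1/4\le\alpha\le1$ remains open. A related question is the order of the Frobenius distance from $G$ to $\mathcal N$. With overwhelming probability, it is bounded below by a positive constant (Theorem \ref{thm:stable}) and above by $2\sqrt N$ (Lemma \ref{A:vol}(iii)).
\end{remark}

\appendix

\section{Preliminaries on matrices, probability and volumes}\label{app:A}

The first lemma collects standard facts; see \cite{BC}.

\begin{lemma}\label{A:det}
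Let $A,B$ be $N\times N$ matrices.
\begin{itemize}
\item[(i)] For $p>0$, $\sum_i|\lambda_i(A)|^p\le\sum_is_i(A)^p$.
\item[(ii)] $\sum_i|s_i(A)-s_i(B)|^2\le\|A-B\|_F^2$.
\item[(iii)] If a rectangular matrix has linearly independent rows, and $h_i$ is the distance from its $i$th row to the span of the others, then $\sum_is_i^{-2}=\sum_ih_i^{-2}$.
\end{itemize}
\end{lemma}

For part (i) of the next lemma, see \cite[Section 4]{BC}, and \cite{HL} for the value of the integral at every $z$. A nonzero mean is a rank-one perturbation and does not affect the limit. For part (ii), see \cite{CHM}.

\begin{lemma}\label{A:rmt}
\begin{itemize}
\item[(i)] Let $(X_{ij})_{i,j\ge1}$ be i.i.d.\ with variance $d^2\in(0,\infty)$. For each $z\in\bC$, almost surely $\nu(N^{-1/2}(X_{ij})_{i,j\le N}-z)$ converges weakly to a probability measure $\nu_{d,z}$ depending only on $(d,z)$. Moreover, $\int\log x\,\nu_{d,z}(dx)=U_d(z)$.
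\item[(ii)] For each $\e>0$ there is $c>0$ such that $\bP(\dBL(L(G/\sqrt N),\mu_1)\ge\e)\le e^{-cN^2}$ for large $N$.
\end{itemize}
\end{lemma}

Next come the matrix Bernstein inequality \cite{Tropp}, Talagrand's concentration inequality \cite{Tal95}, and the Kolmogorov--Rogozin inequality \cite{Rogozin}.

\begin{lemma}\label{A:prob}
\begin{itemize}
\item[(i)] If an $N\times N$ matrix $A_0$ has independent centred entries with modulus at most $R$ and variance at most $v/N$, then $\bP(\|A_0\|\ge x)\le2N\exp(-x^2/(2v+2Rx/3))$.
\item[(ii)] If $f$ is a convex $1$-Lipschitz function of independent uniform signs, with median $m$, then $\bP(|f-m|\ge x)\le4e^{-x^2/16}$.
\item[(iii)] If a real random variable gives mass at most $1-p$ to each interval of length $\lambda$, then a sum of $h$ independent copies gives mass at most $C/\sqrt{hp}$ to each such interval.
\end{itemize}
\end{lemma}

Part (i) below is classical \cite[Chapters 3 and 12]{LT}. Part (ii) combines the tail bound of generic chaining with the majorising measure theorem \cite{Tal05}.

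\begin{lemma}\label{A:gp}
Let $Y$ be a continuous centred real Gaussian process on a compact set $I$, and let $\rho(s,t)=(\bE|Y_t-Y_s|^2)^{1/2}$.
\begin{itemize}
\item[(i)] As $h\to0$, the set $I$ can be covered by $\exp(o(h^{-2}))$ balls of $\rho$-radius $h$, and $\bE\sup_{\rho(s,t)\le h}|Y_t-Y_s|\to0$.
\item[(ii)] Let $W$ be a continuous process with $\bE e^{\lambda(W_t-W_s)}\le e^{\lambda^2\rho(s,t)^2}$ for all real $\lambda$. There is a universal $C$ such that, for $J\subset I$ and $x>0$,
\[
\bP\Big(\sup_{s,t\in J}|W_t-W_s|>C\big(\bE\sup_JY+x\operatorname{diam}_\rho J\big)\Big)\le2e^{-x^2}.
\]
\end{itemize}
\end{lemma}

In the last lemma, $b_q=\pi^q/q!$, and $\vol$ is the $2q$-dimensional volume. Part (i) is classical \cite{Chirka}. Part (ii) is the area bound of Brendle and Hung \cite{BH} for minimal submanifolds, which include complex submanifolds. Part (iii) is due to Klartag \cite{Klartag}.

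\begin{lemma}\label{A:vol}
\begin{itemize}
\item[(i)] Let $V\subset\bC^m$ be an algebraic set of pure dimension $q$. Then $\vol(V\cap B(x,\varrho))\le\deg(V)\,b_q\varrho^{2q}$ for all $x$, and $\vol(V\cap B(x,\varrho))\ge b_q\varrho^{2q}$ for $x\in V$. If $V$ is defined by $m-q$ polynomials, then $\deg(V)$ is at most the product of their degrees.
\item[(ii)] If a closed complex submanifold $\Gamma$ of dimension $q$ contains a point at distance $r<\varrho$ from $x$, then $\vol(\Gamma\cap B(x,\varrho))\ge b_q(\varrho^2-r^2)^q$.
\item[(iii)] Let $f:\bC^m\to\bC^k$ be holomorphic, with $k\le m$ and $f(0)=0$. If $Z$ and $Z'$ are standard complex Gaussian in $\bC^m$ and $\bC^k$, then $\bP(\dist(Z,f^{-1}(0))\le r)\ge\bP(|Z'|\le r)$ for all $r>0$.
\end{itemize}
\end{lemma}

\section{A criterion for convergence to the circular law}\label{app:B}

Girko's method is usually applied with control of the determinant at almost every point. By a standard argument of potential theory, a lower bound at one point of each disc is enough, and that point may depend on the matrix.

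\begin{lemma}\label{B}
Let $d>0$, and let $A_k$ be $N_k\times N_k$ matrices with $\sup_kN_k^{-1}\|A_k\|_F^2<\infty$. Put $u_k(z)=N_k^{-1}\log|\det(A_k-z)|$. Suppose that, for every rational disc $D$,
\begin{itemize}
\item[(I)] $\limsup_k\int_D(u_k-U_d)\le0$;
\item[(II)] $\liminf_k\sup_D(u_k-U_d)\ge0$.
\end{itemize}
Then $L(A_k)$ converges weakly to $\mu_d$.
\end{lemma}

\begin{proof}
By Lemma \ref{A:det}(i), the measures $L(A_k)$ have bounded second moments. Pass to a subsequence converging to a probability measure $\mu$, and put $u(z)=\int\log|z-w|\,\mu(dw)$.

If the kernel is replaced by $\log\max(|z-w|,\eta)$, the potentials converge locally uniformly. This replacement increases the kernel and changes it by $O(\eta^2)$ in $L^1(dz)$. Letting $\eta\downarrow0$, we see that $u_k\to u$ in $L^1_{\rm loc}$, and that $\limsup_ku_k(z_k)\le u(z)$ whenever $z_k\to z$.

By (I), $u\le U_d$ almost everywhere. By (II), every rational disc contains a point where $u\ge U_d$. As $u$ is upper semicontinuous and $U_d$ is continuous, $u\ge U_d$ everywhere. Hence $u=U_d$ almost everywhere, and taking Laplacians gives $\mu=\mu_d$.
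\end{proof}

\end{document}
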